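# WHEN IS AN ATTENTION SINK NECESSARY? A SINK-OR-FORGET THEORY FOR DEEP TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention sinks are often treated as artifacts to be removed. We determine what a network loses without them. We study causal softmax transformers of any fixed depth, allowing gates, sliding windows, rotary positions and an attention scale that grows with the position $t$. Our first theorem holds for almost every choice of attention weights when a prompt is followed by weakly mixing stationary text. Either one fixed token, together with its exact duplicates, receives attention at least $1-t^{-c}$ from a positive density of queries, or the hidden states approach a prompt-independent function of boundedly many recent tokens. When global heads are unrotated, sinks are a complete invariant: two prompts give asymptotically equal head outputs exactly when they give the same sink states. Our second theorem allows all weights and all stationary sources, provided that length-scaled queries stay away from zero. If the difference between two prompts survives adversarial key errors, then some perturbed run has a robust sink on a fixed set of positions after their common prefix. Under the same query condition and Lipschitz layers, we also treat arbitrary text at finite length. Robustly spreading one token to $N$ positions through $L$ layers forces, in some perturbed run, a sink set serving $\Omega(N^{1/L})$ queries per token. This exponent is optimal.

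## 1 Introduction

Trained language models place much of their attention on a few early tokens, called *attention sinks* (Xiao et al., 2024; Gu et al., 2025). Streaming methods protect these tokens, while architectures such as gated attention suppress them (Qiu et al., 2025). Choosing between the two requires knowing what a sink-free network cannot do.

Anonymous (2027) characterizes when a single head can keep a sink under key errors and context growth. The required query norm balances the separation of the sink key against the entropy of its competitors, and is logarithmic in the context length. That work takes the keys and the sink as given, and leaves propagation across layers open. Ran-Milo (2026) proves that one trigger-conditional task needs a sink. For deep networks, his conclusion concerns at least one query in one layer, and it does not cover gated attention.

We study a more basic requirement: **that the prompt should still matter much later.** At bounded attention scale, the influence of a token vanishes (Hahn, 2020), which motivates scales that grow with length (Chiang & Cholak, 2022; Nakanishi, 2025). Once the scale grows, two mechanisms could preserve a prompt without a sink. Intermediate tokens could relay it, or a later head could amplify its faint trace in an average. Both can occur. In Appendix F, a two-layer network remembers its first token forever although every attention weight is $O(1/t)$. We therefore ask:

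*When must a deep transformer that remembers its prompt have an attention sink, and how much of its long-term memory do the sinks account for?*

We follow the long-context limit through the layers, comparing in each head the score advantage of early keys with the entropy of the remaining text. This gives three results.

- **Sinks as long-term memory.** For almost every choice of weights and weakly mixing text, the error-free network has a sink or forgets the prompt. If global heads are unrotated, the sink states determine exactly which prompts remain distinguishable, and small key errors have a small effect uniformly in length (Section 3).
- **Robust memory forces a sink.** Suppose length-scaled queries stay away from zero. For all weights, rotations and stationary sources, memory that survives key errors forces a sink in some perturbed run. This sink excludes any shared prefix, such as a beginning-of-sequence token (Section 4).
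- **A sharp finite-length law.** For Lipschitz networks with the same query condition, robust memory on arbitrary text forces a sink set with $\Omega(N^{1/L})$ queries per token in some perturbed run. A relay construction matches this bound (Section 5).

## 2 Problem Formulation

In this section, we define the network, its key errors and the sinks that we study. All norms are Euclidean.

**Assumption 2.1 (Network).** The input $x_1x_2\cdots$ is a sequence over a finite alphabet $\Sigma$, and $h^0_t=E(x_t)$. In layer $\ell\in\{1,\dots,L\}$, position $t$ has *head input* $y_t=G_\ell(h^{\ell-1}_t)$. Each of finitely many heads has maps $Q,K,V$, an orthogonal matrix $U$ and a scale $\beta(t)\ge0$. It computes

$$
q_t=U^tQ(y_t),\qquad k_j=U^jK(y_j),\qquad z_{tj}=\langle q_t,k_j\rangle,
$$

$$
p_{tj}\propto\exp\big(\beta(t)\langle q_t,k_j+e_{tj}\rangle\big),\qquad o_t=\sum_jp_{tj}V(y_j),\tag{1}
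$$

where $e_{tj}$ is a key error. A *global* head sees all $j\le t$. A *local* head sees $t-w<j\le t$ and has $\beta\equiv1$. The state $h^\ell_t$ is a function $F_\ell$ of $h^{\ell-1}_t$ and the head outputs at $t$. All maps are continuous. A head is *rotated* if $U\ne I$.

The maps $G_\ell$ and $F_\ell$ accommodate stabilized normalization, residual connections, feed-forward blocks and output gates.

**Assumption 2.2 (Scales).** Each global head is either *bounded*, meaning that $\beta(t)$ has a finite limit, or *sharpening*, meaning that

$$
\beta(t)\to\infty\quad\text{and}\quad\lambda_t:=\frac{\log t}{\beta(t)}\to\kappa\in[0,\infty].
$$

The scale $s\log t$ has $\kappa=1/s$, and polynomially growing scales have $\kappa=0$.

**Definition 2.3 (Runs).** A *$\rho$-run* is an evaluation of the network with $\|e_{tj}\|\le\rho$ in every head. Errors may depend on the query position, as in the worst-case criterion of Anonymous (2027). The $0$-run is called *error-free*.

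**Definition 2.4 (Persistent sink).** Fix a run and a global head, and thus the vectors $q_t$ and $k_j$. For a set $S$ of positions, let $\underline p^{\,\eta}_t(S)$ be the minimum of $\sum_{j\in S}p_{tj}$ over all errors of norm at most $\eta$ in this head. A finite set $S$ is a *persistent sink* if there are $\eta,c>0$ and a set $T\subseteq\mathbb N$ of positive lower density such that

$$
\underline p^{\,\eta}_t(S)\ge1-t^{-c}\qquad\text{for all }t\in T.\tag{2}
$$

A vector $y$ is a *sink state* of the head if $\{j:y_j=y\}$ is finite and is a persistent sink.

A sink state therefore belongs to one token, unless other tokens have exactly the same head input.

**Assumption 2.5 (Prompt and text).** The input consists of a prompt $u\in\Sigma^m$ followed by $X_{m+1}X_{m+2}\cdots$, where $(X_t)_{t\in\mathbb Z}$ is a stationary process. Different prompts share the same continuation. We write $b_t=(X_{t-Lw},\dots,X_t)$ for the most recent block of text.

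## 3 Sinks as the Long-Term Memory of Almost Every Network

In this section, we describe the error-free network outside a null set of weights.

**Assumption 3.1 (Attention weights).** In each sharpening head, $Q=\nu\circ Q_0$ and $K=\nu\circ K_0$, and the maps $Q_0,K_0,V$ are affine. Here $\nu$ is a fixed diffeomorphism onto an open set, such as the identity or $x\mapsto x/\sqrt{\|x\|^2+\epsilon}$. The *weights* are the coefficients of these affine maps. All other components are fixed and arbitrary.

**Theorem 3.2 (Sink or forget).** *Adopt Assumptions 2.1, 2.2, 2.5 and 3.1. Suppose that $X$ is weakly mixing, or that no global head is rotated. For Lebesgue-almost every choice of weights, almost surely, the error-free runs of all prompts satisfy the following.*

***(i) Forgetting.*** *There is a function $H$, independent of the prompt, such that every run without a sink state satisfies*

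$$
h^L_t-H(b_t)\to0.
$$

***(ii) Complete invariant.*** *Consider two prompts for which no rotated head has a sink state. Then $o_t-o'_t\to0$ in every head if and only if every head has the same set of sink states in the two runs.*

***(iii) Stability across layers.*** *If a run has a sink state, then at least one of the corresponding sinks is persistent in every $\rho$-run on that input, for all sufficiently small $\rho$. If no rotated head has a sink state, this holds for all of them, and*

$$
\lim_{\rho\to0}\ \sup_{\rho\text{-runs }\tilde h}\ \sup_{t\ge1}\|\tilde h^L_t-h^L_t\|=0.\tag{3}
$$

*Remark 3.3.* Weakly mixing sources include independent letters and irreducible aperiodic finite hidden Markov chains. By (i), a sink-free network eventually acts as an $(Lw+1)$-gram model, whose table may depend on the statistics of the text but not on the prompt. By (ii), when global heads are unrotated, everything retained from the prompt is determined by finitely many sink states. This case includes architectures that combine unrotated global layers with rotary windows (Puvvada et al., 2025). Part (iii) is uniform in $t$, whereas a layerwise Lipschitz estimate loses an unbounded factor $\beta(t)$ per layer. Appendix B contains the proof.

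The proof also locates the transition between the two behaviors. In a run without sink states, the inputs of a head approach finitely many vectors $\bar y_b$, indexed by the blocks that occur in the text. For a sharpening head, set

$$
\varphi_b(y)=\sup_{r\in\mathbb Z}\langle U^rQ(\bar y_b),K(y)\rangle,\qquad A_b=\max_{b'}\varphi_b(\bar y_{b'}).\tag{4}
$$

The *lead* of the head is $\gamma=\max_b\big(\sup_j\varphi_b(y_j)-A_b\big)\ge0$.

**Corollary 3.4 (Rate of forgetting).** *In the setting of Theorem 3.2, suppose that all maps are locally Lipschitz and that every sharpening head has $\kappa>0$. If two prompts have no sink states, then*

$$
\|h^L_t-h'^L_t\|\le t^{-\alpha+o(1)},\qquad\alpha:=1-\max\frac{\gamma}{\kappa}>0.
$$

*The maximum is over sharpening heads and both runs, and is zero if there are no such heads.*

*Remark 3.5.* The lead measures separation from the convex hull of the recurring keys, and $\kappa$ is their entropy per unit of scale. Their comparison is the multilayer counterpart of the entropy–distance balance of Anonymous (2027). The prompt fades polynomially while every lead is below $\kappa$, and a sink forms at the first layer where a lead exceeds it. Example F.1 attains the exponent $\alpha$. Appendix C contains the proof.

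## 4 Robust Memory Forces a Sink

In this section, we remove the restrictions on weights and mixing by requiring memory to survive key errors. This also handles a case left open by Theorem 3.2(ii), in which rotated heads already have a sink on a token common to all prompts.

**Assumption 4.1 (Nonvanishing queries).** There is $q_{\min}>0$ such that $\|q_t\|\ge q_{\min}$ in every sharpening head and every run. We write $q_{\max}$ for an upper bound on all query norms.

Unit-normalized queries satisfy this condition. We say that two prompts are *$\rho$-robustly remembered* if $\limsup_t\|h^L_t-h'^L_t\|>0$ for every pair of $\rho$-runs on the two inputs. For example, this holds if a continuous readout gives different answers for the two prompts, with a fixed margin, at infinitely many positions in every such pair.

**Theorem 4.2 (Necessity of a sink).** *Under Assumptions 2.1, 2.2, 2.5 and 4.1, the following holds almost surely. Let $\rho>0$, and let two prompts that agree in their first $m_0\ge0$ positions be $\rho$-robustly remembered. Then there are a $\rho$-run on one of the two inputs, a sharpening head with $\kappa<\infty$, and an integer $J$ such that $S=\{m_0+1,\dots,J\}$ is a persistent sink. More precisely, on a set of queries of positive lower density,*

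$$
\underline p^{\,\eta}_t(S)\ge1-e^{-\rho q_{\min}\beta(t)/8},\qquad\eta=\frac{\rho q_{\min}}{16q_{\max}}.\tag{5}
$$

*Remark 4.3.* The hypothesis allows the prompt to matter on an arbitrarily sparse infinite set of positions. The conclusion nevertheless gives almost total attention from a positive density of queries. It also gives $\beta(t)=\Omega(\log t)$ in a single head, so no fixed depth avoids the logarithmic query norm found by Anonymous (2027). The run uses errors only in layers below the sink head. Appendix F shows that stationarity, robustness and Assumption 4.1 cannot be omitted. Appendix D contains the proof.

## 5 Arbitrary Text at Finite Length

In this section, we make no assumption on the text. Specially placed tokens can then relay information, and a weaker form of concentration is the most that can be forced.

**Theorem 5.1 (Finite-length sink law).** *Adopt Assumptions 2.1, 2.2 and 4.1 with locally Lipschitz maps, and fix $\rho,\Delta>0$. There are constants $C,c,\eta>0$ with the following property.*

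*Let two finite inputs of equal length differ in $r\ge1$ positions. Suppose that every pair of $\rho$-runs has $\|h^L_t-h'^L_t\|\ge\Delta$ at $N$ or more positions, and that $f:=(N/r)^{1/L}\ge C$. Then some $\rho$-run on one of the inputs has a global head and nonempty sets $S,T$ such that*

$$
|T|\ge\frac fC\,|S|,\qquad\underline p^{\,\eta}_t(S)\ge1-Cf^{-c}\quad\text{for all }t\in T.\tag{6}
$$

*For every $L$, the exponent $1/L$ is optimal.*

*Remark 5.2.* The constants depend on $L,w,\rho,\Delta,q_{\min}$, the number of heads, the scales of bounded heads, and the norm and Lipschitz bounds of the maps. They have no further dependence on dimension or vocabulary, and none on the text, its length or the sharpening scales. Appendix E contains the proof.

## 6 Conclusion and Discussion

### 6.1 Conclusion

We have shown that permanent memory of a prompt on stationary text requires an attention sink in two settings: generic error-free networks under the hypotheses of Theorem 3.2, and networks with nonvanishing queries whose memory survives key errors. For generic networks with unrotated global heads, the sink states describe that memory completely.

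### 6.2 Discussion

**Removing sinks.** A gate lets a head output zero without a sink, which removes the mechanism identified by Ran-Milo (2026). Our theorems allow gates. Under their hypotheses, a gated network that permanently retains its prompt still has a sink.

**Limitations and future work.** Theorems 3.2 and 4.2 concern a fixed network as $t\to\infty$. They do not bound the length at which the limit becomes visible, and the density of sink queries may be small. They do not cover self-generated text, which can itself carry the prompt forward. The constants in Theorem 5.1 can be exponential in depth. We do not explain why training creates sinks at short lengths. An error-free description of memory when rotated heads have sinks remains open.

## Reproducibility Statement

The paper reports no experiments. The appendices prove every result, using the standard theorems named there.

## A Softmax and Ergodic Preliminaries

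### A.1 Softmax Estimates

Head outputs are convex combinations of values. By induction on layers, all states therefore lie in a compact set independent of the input, its length and the errors. All maps are bounded and uniformly continuous on the relevant sets.

The *log-odds* of a set $S$ at query $t$ are

$$
\log\sum_{j\in S}e^{\beta z_{tj}}-\log\sum_{j\notin S}e^{\beta z_{tj}},
$$

where both sums run over visible positions and $\beta=\beta(t)$.

**Lemma A.1.**

*(a) Errors of norm at most $\eta$ realize exactly the score changes of magnitude at most $\eta\|q_t\|$.*

*(b) Changing each score by at most $\epsilon$ changes the log-odds of any set by at most $2\beta\epsilon$, and multiplies its attention by at most $e^{2\beta\epsilon}$.*

*(c) In a sharpening head with $\kappa<\infty$, a finite set is a persistent sink if, for some $\delta>0$, its log-odds are at least $\delta\beta(t)$ on a set of positive lower density.*

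*(d) If $p,p'$ are the softmax vectors of logits $s,s'$, then $\|p-p'\|_1\le2\sum_j\max(p_j,p'_j)|s_j-s'_j|$.*

*Proof.* Part (a) follows from Cauchy–Schwarz and by taking errors parallel to $q_t$. For (b), each unnormalized weight changes by a factor between $e^{-\beta\epsilon}$ and $e^{\beta\epsilon}$. For (c), small enough errors leave log-odds at least $\delta\beta/2$, and $\beta(t)\ge\log t/(\kappa+1)$ for large $t$.

For (d), let the normalizers be $Z\ge Z'$. Then $\|p-p'\|_1\le2Z^{-1}\sum_j|e^{s_j}-e^{s'_j}|$. Apply the mean value theorem to each term. ∎

### A.2 Equidistribution of Blocks and Phases

Let $\mathbf U$ be the tuple of rotations of all global heads. Let $\Gamma$ be the closure of $\{\mathbf U^t:t\in\mathbb Z\}$, a compact abelian group. An element $g\in\Gamma$ acts on a head through the corresponding component. Put

$$
\Omega=\Sigma^{Lw+1}\times\Gamma,\qquad\xi_t=(b_t,\mathbf U^t).
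$$

**Lemma A.2.** *Almost surely there is a probability measure $\mu$ on $\Omega$ whose support contains every $\xi_t$ and such that, for every continuous $\psi$,*

$$
\sup_{\xi\in\Omega}\Big|\frac1t\sum_{j\le t}\psi(\xi,\xi_j)-\int\psi(\xi,\xi')\,d\mu(\xi')\Big|\to0.\tag{7}
$$

*The sequence $(\xi_t)$ visits each open set meeting $\operatorname{supp}\mu$ with positive lower density. If $X$ is weakly mixing or $\Gamma$ is trivial, then $\mu=\pi\otimes\mathrm{Haar}$ for a distribution $\pi$ on blocks.*

*Proof.* Let $g$ be Haar-distributed and independent of $X$. The process $(b_t,g\mathbf U^t)$ is stationary. Apply Birkhoff's theorem to a countable dense family of continuous functions. The empirical measures then converge weakly, almost surely, to the conditional law $\mu^g$ of one term given the invariant $\sigma$-field.

For each $O$ in a countable base of open sets,

$$
\Pr\big[(b_t,g\mathbf U^t)\in O,\ \mu^g(O)=0\big]=\mathbb E\big[\mu^g(O)\mathbf 1\{\mu^g(O)=0\}\big]=0.
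$$

Thus every term lies in the support. Translation by $g^{-1}$ gives both properties for $(\xi_t)$. Uniform continuity of $\psi$ gives (7), and the portmanteau theorem gives the density claim.

Finally, a nontrivial character $\zeta$ of $\Gamma$ has $\zeta(\mathbf U)\ne1$. A weakly mixing shift has no eigenvalue other than $1$. The mean ergodic theorem therefore gives

$$
\frac1t\sum_{j\le t}\mathbf 1\{b_j=b\}\,\zeta(\mathbf U)^j\to0\quad\text{in }L^2.
$$

The almost sure limit must also be zero. There are countably many characters, so $\mu$ has the stated product form. ∎

## B Proof of Theorem 3.2

*Proof.* Fix a text satisfying Lemma A.2, and let $\mathcal B=\{b:\pi(b)>0\}$. Every $b_t$ belongs to $\mathcal B$.

**Step 1: The exceptional weights.** For a layer $\ell$, let $\mathcal Y$ consist of all head inputs $y_t$ in the error-free runs of all prompts. Add, for each prompt and each $b\in\mathcal B$, the coordinatewise upper limit of $y_t$ along $\{t:b_t=b\}$. This is a countable family of Borel functions of the text and of the weights below layer $\ell$.

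For each sharpening head in the layer, put $\sigma_q(k)=\max_{g\in\Gamma}\langle gq,k\rangle$. We require $Q(y)\ne0$ for all $y\in\mathcal Y$. For all $y,y',y''\in\mathcal Y$ with $y'\ne y''$, we also require

$$
V(y')\ne V(y''),\qquad\sigma_{Q(y)}(K(y'))-\sigma_{Q(y)}(K(y''))\notin\{0,\kappa\}.\tag{8}
$$

Fix the lower layers. The conditions on $Q$ and $V$ fail only on null sets. For $q\ne0$, the function $\sigma_q$ is Lipschitz. Wherever it is differentiable, its gradient is a maximizing vector $gq\neq0$. A Lipschitz function has zero gradient almost everywhere on each level set, so the level sets of $\sigma_q$ are null.

For $y'\ne y''$, the linear map from the coefficients of $K_0$ to $(K_0(y'),K_0(y''))$ is onto. Moreover, preimages of null sets under $\nu$ are null. Hence the last condition in (8) also fails only on a null set.

Take a countable union and apply Fubini's theorem over the layers and the text. For almost every choice of weights, all these conditions hold almost surely.

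**Step 2: The limit of one layer.** Fix a prompt. Suppose that $h^{\ell-1}_t-H_{\ell-1}(b_t)\to0$, where $H_{\ell-1}$ depends only on the last $(\ell-1)w+1$ letters. This holds for $\ell=1$. Call the vectors $\bar y_b=G_\ell(H_{\ell-1}(b))$, for $b\in\mathcal B$, the *bulk inputs*. They belong to $\mathcal Y$. Fix $b$, and take all limits along $\{t:b_t=b\}$.

The output of a local head is a fixed continuous function of the last $w$ states, because its scores involve only relative rotations. It therefore has a limit determined by $H_{\ell-1}$ and the last $\ell w+1$ letters of $b$.

A bounded head has weights $O(1/t)$. If $\beta(t)\to\beta_\infty$, then (7) and invariance of Haar measure give

$$
o_t\to\frac{\sum_{b'}\pi(b')Z_{bb'}V(\bar y_{b'})}{\sum_{b'}\pi(b')Z_{bb'}},\qquad Z_{bb'}=\int_\Gamma e^{\beta_\infty\langle gQ(\bar y_b),K(\bar y_{b'})\rangle}\,dg.
$$

Now consider a sharpening head, with $\varphi_b$ and $A_b$ as in (4). By (8), a unique bulk input $y^*$ attains $A_b$. We also have $\limsup_j\varphi_b(y_j)=A_b$, and $z_{tj}\le\varphi_b(y_j)+o(1)$ uniformly in $j$.

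Fix $\delta>0$. Apply (7) to a block with bulk input $y^*$ and to a continuous bump function around a maximizing relative phase. It follows that, for large $t$, a fixed positive fraction of the positions $j\le t$ have $z_{tj}\ge A_b-\delta$. Since $\beta\to\infty$, the softmax denominator is at least $te^{\beta(A_b-o(1))}$. This remains true after any fixed finite set of positions is removed. Thus, uniformly in $j$,

$$
p_{tj}\le t^{-1}\exp\big(\beta(t)[\varphi_b(y_j)-A_b+o(1)]\big).\tag{9}
$$

We distinguish two cases.

*Subcritical case: $\varphi_b(y_j)\le A_b+\kappa$ for all $j$.* Call $y^*$ the *winner* at $b$. Fix $\epsilon>0$ and consider the positions with $\|y_j-y^*\|>\epsilon$. Their inputs can accumulate only at other bulk inputs. Hence, for some $\delta>0$, all but finitely many of them satisfy $\varphi_b(y_j)\le A_b-2\delta$. Each remaining one satisfies $\varphi_b(y_j)-A_b<\kappa$, by (8). Using (9) and $t^{-1}=e^{-\beta\lambda_t}$, and decreasing $\delta$ if necessary, we obtain

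$$
\sum_{j:\ \|y_j-\text{winner}\|>\epsilon}p_{tj}\le e^{-\delta\beta(t)}\qquad\text{for large }t.\tag{10}
$$

In particular, $o_t\to V(y^*)$.

No finite set $S$ satisfies (2) at infinitely many of these queries. Indeed, $Q(\bar y_b)\ne0$, so errors of norm $\eta$ can lower the scores on $S$ by a fixed positive amount. The denominator bound then shows that its attention tends to zero.

*Supercritical case: $\varphi_b(y_j)>A_b+\kappa$ for some $j$.* Then $\kappa<\infty$. The supremum $\Phi=\sup_j\varphi_b(y_j)$ exceeds the upper limit $A_b$, so it is attained on a finite set $S$. By (8), $S=\{j:y_j=y^\dagger\}$ for a single vector $y^\dagger$, which is not a bulk input.

Choose $\delta>0$ such that $\Phi-4\delta\ge A_b+\kappa$ and $\Phi-4\delta\ge\varphi_b(y_j)$ for all $j\notin S$. All but finitely many positions satisfy $\varphi_b(y_j)\le A_b+\delta$. Since $t=e^{\beta(\kappa+o(1))}$,

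$$
\sum_{j\le t,\ j\notin S}e^{\beta z_{tj}}\le e^{\beta(\Phi-3\delta+o(1))}.
$$

Fix $j_0\in S$. By Lemma A.2, the set

$$
T=\{t:b_t=b,\ \langle U^{t-j_0}Q(\bar y_b),K(y^\dagger)\rangle>\Phi-\delta\}
$$

has positive lower density. For large $t\in T$, the log-odds of $S$ are at least $\delta\beta(t)$. By Lemma A.1(c), $y^\dagger$ is a sink state.

If the head is unrotated, then $T=\{t:b_t=b\}$. In that case we call $y^\dagger$ the winner at $b$. Estimate (10) holds again, and $o_t\to V(y^\dagger)$.

The induction therefore passes to layer $\ell$ unless a rotated head has a supercritical block. Each global limit depends on $b$ only through $\bar y_b$, so $H_\ell$ depends only on the last $\ell w+1$ letters.

Whenever the induction passes, the sink states of a sharpening head are exactly its winners that are not bulk inputs. To see this, note that the queries of any persistent sink include infinitely many with a common block. That block must be supercritical, and its attention concentrates on its winner. Bounded heads have no persistent sinks.

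**Step 3: Parts (i) and (ii).** If there is no sink state, every block is subcritical in every sharpening head. The recursion for $H_\ell$ then uses only the network and $\pi$. This proves (i).

Under the hypothesis of (ii), the induction passes through all layers for both prompts. Suppose that their sink states agree, and assume inductively that their maps $H_{\ell-1}$ agree. They then have the same $\varphi_b$ and $A_b$. A block is supercritical exactly when some sink state $y$ has $\varphi_b(y)>A_b+\kappa$. In that case its winner is the sink state maximizing $\varphi_b$, and otherwise it is $y^*$. The limiting outputs therefore agree, and so do the maps $H_\ell$.

Conversely, suppose that all outputs agree asymptotically. The embeddings agree after position $m$, so all limiting states and bulk inputs agree. The two winners at each block have equal values, and hence are equal by (8). The winners that are not bulk inputs therefore coincide, and these are the sink states.

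**Step 4: Part (iii).** Let $\ell^*$ be the first layer in which a rotated head has a supercritical block, or $L+1$ if there is none. We prove the analogue of (3) for each $\ell<\ell^*$ by induction. The statement for layer $\ell-1$ implies that all perturbed scores and values in layer $\ell$ converge uniformly to their error-free counterparts as $\rho\to0$.

Lemma A.1(d) then handles local heads, bounded heads, and any fixed finite range of $t$. For a sharpening head, fix $\epsilon>0$. Choose $\delta$ and $t_0$ such that, for all $t>t_0$, estimate (10) holds and $e^{-\delta\beta(t)/2}\le\epsilon$. This is possible because $\mathcal B$ is finite.

For small $\rho$, every score moves by at most $\delta/4$. By Lemma A.1(b), both runs give attention at least $1-\epsilon$ to positions whose error-free inputs lie within $\epsilon$ of the winner. Let $\rho\to0$ and then $\epsilon\to0$. Uniform continuity of $V$ and $F_\ell$ completes the induction.

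Each of the finitely many sinks found in Step 2, in layers up to $\ell^*$, has log-odds at least $\delta\beta(t)$ on a set of positive lower density. In every $\rho$-run with small $\rho$, these log-odds remain at least $\delta\beta(t)/2$, so the sink is persistent. If $\ell^*\le L$, there is such a sink. If $\ell^*=L+1$, these sinks account for all sink states. ∎

## C Proof of Corollary 3.4

*Proof.* Every block is subcritical in both runs. A positive lead is attained at an input other than $y^*$, so (8) gives $\gamma<\kappa$. Hence $\alpha\in(0,1]$.

Since $\kappa>0$, every scale is $O(\log t)$. Fix $\epsilon>0$. By (9), there is $J$ such that, for large $t$, every global head in both runs satisfies

$$
p_{tj}\le t^{-\alpha+o(1)}\quad(j\le J),\qquad p_{tj}\le t^{-1+\epsilon}\quad(j>J).
$$

Put $d^\ell_t=\|h^\ell_t-h'^\ell_t\|$. Lemma A.1(d) and the Lipschitz bounds give, for large $t$,

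$$
d^\ell_t\le C\log t\,\Big(\max_{t-w<j\le t}d^{\ell-1}_j+\sum_{\text{global heads}}\ \sum_{j\le t}\max(p_{tj},p'_{tj})\,d^{\ell-1}_j\Big).
$$

We have $d^0_t=0$ for $t>m$. If $d^{\ell-1}_j\le j^{-\alpha+o(1)}$, then $\sum_{j\le t}d^{\ell-1}_j\le t^{1-\alpha+o(1)}$, and so $d^\ell_t\le t^{-\alpha+\epsilon+o(1)}$. Since $\epsilon$ was arbitrary, the induction closes. ∎

## D Proof of Theorem 4.2

*Proof.* Fix a text satisfying Lemma A.2, and put $\delta=\rho q_{\min}/8$. By Lemma A.1(a), we may change any score of a sharpening head by up to $8\delta$. We construct the two runs layer by layer. At each layer, we either find the required sink or give both runs a common limit.

**Step 1: The inductive statement.** We maintain a continuous map $H_\ell$ on $\Omega$, depending on the block only through its last $\ell w+1$ letters, such that

$$
h^\ell_t-H_\ell(\xi_t)\to0\qquad\text{in both runs}.\tag{11}
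$$

This holds for $\ell=0$. We use no errors at queries $t\le m$, so the two runs agree at positions $t\le m_0$.

Assume (11) for $\ell-1$. Local heads, evaluated without errors, have common continuous limits. Indeed, the relevant letters and phase at $t-i$, for $i<w$, are continuous functions of $\xi_t$.

In a global head, the queries, keys and values at $t$ approach $q(\xi_t)$, $k(\xi_t)$ and $v(\xi_t)$, for continuous functions $q,k,v$ common to both runs. Put $a(\xi,\xi')=\langle q(\xi),k(\xi')\rangle$. By (7), a bounded head evaluated without errors has the common continuous limit

$$
\frac{\int e^{\beta_\infty a(\xi,\xi')}v(\xi')\,d\mu(\xi')}{\int e^{\beta_\infty a(\xi,\xi')}\,d\mu(\xi')}.
$$

It remains to treat a sharpening head. Choose $J\ge m$ such that, in both runs,

$$
|z_{tj}-a(\xi_t,\xi_j)|\le\delta\qquad(J<j\le t).
$$

For $j\le J$, put $a_j(\xi)=\langle q(\xi),k_j\rangle$, so that $z_{tj}-a_j(\xi_t)\to0$. For $j\le m_0$, the function $a_j$ is common to both runs. Define

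$$
R(\xi)=\max\Big\{\max_{\xi'\in\operatorname{supp}\mu}a(\xi,\xi'),\ \max_{j\le m_0}a_j(\xi)-\kappa\Big\},
$$

omitting the second term if $m_0=0$ or $\kappa=\infty$. This function is continuous and common to both runs. Write $R_t=R(\xi_t)$. Since every $\xi_j$ lies in $\operatorname{supp}\mu$,

$$
z_{tj}\le R_t+\delta\qquad(J<j\le t).\tag{12}
$$

**Step 2: A large lead gives a sink.** Suppose that in one run

$$
a_i(\xi)-\kappa>R(\xi)+4\delta\tag{13}
$$

for some $i\in\{m_0+1,\dots,J\}$ and some $\xi\in\operatorname{supp}\mu$. Then $\kappa<\infty$. Inequality (13) defines an open set, which $(\xi_t)$ visits with positive lower density.

At all sufficiently late visits, $z_{ti}-\lambda_t\ge R_t+7\delta/2$. Also $z_{tj}-\lambda_t\le R_t+\delta$ for $j\le m_0$. Together with (12), these bounds give

$$
e^{\beta z_{ti}}\ge te^{\beta(R_t+7\delta/2)},\qquad\sum_{j\le t,\ j\notin S}e^{\beta z_{tj}}\le(m_0+1)\,te^{\beta(R_t+\delta)}.
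$$

The log-odds of $S=\{m_0+1,\dots,J\}$ are therefore eventually at least $2\delta\beta(t)$ at these visits. Errors of norm $\eta=\delta/(2q_{\max})$ leave log-odds at least $\delta\beta(t)$. This is (5), and we finish the run without further errors.

**Step 3: Otherwise, errors produce a common limit.** Suppose that (13) never holds in either run. For large $t$, we then have $z_{tj}-\lambda_t\le R_t+5\delta$ for all $j\le J$. This also holds when $\kappa=\infty$, because $\lambda_t\to\infty$. Put $\Lambda_t=te^{\beta(R_t+6\delta)}$. By (12),

$$
\sum_{j\le t}e^{\beta z_{tj}}\le(J+1)e^{-\delta\beta}\Lambda_t=o(\Lambda_t).\tag{14}
$$

Let $\chi(x)=\min\{1,\max\{0,1-x/\delta\}\}$, with $\chi(\infty)=0$. Define target weights

$$
\omega_{tj}=\begin{cases}\chi\big(R_t+\kappa-a_j(\xi_t)\big),&j\le m_0,\\0,&m_0<j\le J,\\t^{-1}\chi\big(R_t-a(\xi_t,\xi_j)\big),&J<j\le t.\end{cases}
$$

For large $t$, replace the scores in each run by

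$$
\tilde z_{tj}=\max\big\{z_{tj},\ R_t+6\delta+\beta^{-1}\log(t\omega_{tj})\big\},\qquad\log0:=-\infty.
$$

We check that this change is admissible. A score changes only if $\omega_{tj}>0$, and there are two such cases.

- If $j>J$, then $z_{tj}>R_t-2\delta$ and $t\omega_{tj}\le1$.
- If $j\le m_0$, then $\kappa<\infty$ and $\omega_{tj}\le1$, and $z_{tj}-\lambda_t>R_t-2\delta$ for large $t$.

In both cases $0\le\tilde z_{tj}-z_{tj}\le8\delta$, as required.

The new unnormalized weights are $\max\{e^{\beta z_{tj}},\Lambda_t\omega_{tj}\}$. By (14), after division by $\Lambda_t$, they differ from $(\omega_{tj})_j$ by $o(1)$ in $\ell_1$. Applying (7), we obtain $o_t-O(\xi_t)\to0$ in both runs, where

$$
O(\xi)=\frac{\sum_{j\le m_0}\chi\big(R(\xi)+\kappa-a_j(\xi)\big)V(y_j)+\int\chi\big(R(\xi)-a(\xi,\xi')\big)v(\xi')\,d\mu(\xi')}{\sum_{j\le m_0}\chi\big(R(\xi)+\kappa-a_j(\xi)\big)+\int\chi\big(R(\xi)-a(\xi,\xi')\big)\,d\mu(\xi')}.
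$$

To justify the division, consider where the maximum defining $R(\xi)$ is attained. Either a summand in the denominator equals one, or its continuous nonnegative integrand equals one at a point of $\operatorname{supp}\mu$. The denominator is thus positive. It is continuous on the compact space $\Omega$, so it is bounded away from zero. Hence $O$ is continuous, and it is common to both runs.

**Step 4: Conclusion.** If Step 2 applies to no head of layer $\ell$, then every head has a common continuous limit. The global limits depend on $\xi$ only through $q(\xi)$, so composition with $F_\ell$ proves the inductive statement for $\ell$. If this continued through layer $L$, we would have two $\rho$-runs with $h^L_t-h'^L_t\to0$. That contradicts the hypothesis, so Step 2 applies in some layer. ∎

## E Proof of Theorem 5.1

*Proof.* Let $B>0$ bound all $|z_{tj}|$, let $n_h$ bound the number of heads per layer, and put $\theta=\rho q_{\min}$. We use thresholds $\delta_\ell=\delta\Lambda^\ell$. The constant $\Lambda\ge1$ is specified below and does not depend on $\delta$. Choose $\delta\in(0,1/2)$ so small that $\delta_L<\Delta$, and that moving states by at most $\delta_L$ moves scores by at most $\theta$.

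**Step 1: Confining the difference.** We construct two runs and sets $D_\ell$ such that $\|h^\ell_t-h'^\ell_t\|\le\delta_\ell$ for $t\notin D_\ell$. Let $D_0$ be the $r$ positions where the inputs differ.

Given $S=D_{\ell-1}$, make two changes in each sharpening head at each query $t\notin S$. Lower the scores on $S$ by $\theta$ in both runs. In the second run, also set every score outside $S$ equal to its value in the first run. These changes are admissible by Lemma A.1(a). Use no other errors.

Let $D_\ell$ contain every position whose window $(t-w,t]$ meets $S$. Add every other position at which some global head, in either run, gives $S$ attention greater than $\delta$.

Suppose $t\notin D_\ell$. Conditioning a global attention row on the complement of $S$ changes it by at most $2\delta$ in $\ell_1$. In sharpening heads, the conditioned rows of the two runs coincide. In bounded and local heads, they differ by $O(\delta_{\ell-1})$, by Lemma A.1(d). Values outside $S$ also differ by $O(\delta_{\ell-1})$. Thus $\|h^\ell_t-h'^\ell_t\|\le\Lambda\delta_{\ell-1}$ for a suitable constant $\Lambda$.

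**Step 2: A layer with large growth.** By hypothesis, $|D_L|\ge N$. Some layer therefore has $|D_\ell|\ge f|S|$, where $S=D_{\ell-1}$. Windows account for at most $w|S|$ of these positions. If $f\ge2w$, one global head in one run gives $S$ attention greater than $\delta$ at $f|S|/(4n_h)$ or more queries outside $S$.

Let $T$ consist of those queries with $t\ge f|S|/(8n_h)$. Then $|T|\ge f|S|/(8n_h)$.

The modified scores on $S$ are at most $B$, and the others are at least $-B$. Each $t\in T$ has $t\ge2|S|$ once $f\ge16n_h$. Hence $\delta\le2e^{2B\beta(t)}|S|/t$, which gives

$$
e^{2B\beta(t)}\ge\frac{\delta f}{16n_h}\qquad(t\in T).\tag{15}
$$

For sufficiently large $f$, this excludes bounded heads, so the head is sharpening.

**Step 3: Saturation.** We may take $\delta$ small enough from the outset that the score adjustments outside $S$ are at most $\theta/4$. Undoing these adjustments, and the lowering of the scores on $S$, leaves log-odds at least $\log\delta+3\theta\beta(t)/4$.

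Errors of norm $\eta=\theta/(8q_{\max})$ reduce the log-odds by at most $\theta\beta(t)/4$. By (15),

$$
1-\underline p^{\,\eta}_t(S)\le\delta^{-1}e^{-\theta\beta(t)/2}\le\delta^{-1}\Big(\frac{\delta f}{16n_h}\Big)^{-\theta/(4B)}.
$$

This proves (6).

**Step 4: Optimality.** Fix an integer $f\ge2$. The input begins with a sign $\sigma\in\{\pm1\}$, which forms level $0$. For $\ell=1,\dots,L$ in order, append $f^\ell$ copies of a letter $c_\ell$, which form level $\ell$. Each state records its letter and a message in $[-1,1]$. The initial message is $\sigma$ at level $0$ and zero elsewhere.

Layer $\ell$ has one unrotated global head with scale $4\log(et)$. Its query is $(1,\mathbf 1\{\text{level }\ell\})$, its key is $(0,\mathbf 1\{\text{level }\ell-1\})$, and its value is the message. Tokens at level $\ell$ replace their message by $2o_t$, clipped to $[-1,1]$. This network does not depend on $f$.

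For $\rho=1/8$, a query at level $\ell$ prefers the keys at level $\ell-1$ by a score of at least $1/2$. All other keys together receive attention at most $t(et)^{-2}<1/4$. By induction, all $N=f^L$ tokens at level $L$ obtain exactly $\sigma$ in every $\rho$-run.

Queries and keys depend only on letters. Suppose $\underline p^{\,\eta}_t(S)\ge1/2$ in layer $\ell$, so that $S$ also receives half of the attention without errors. If $t$ is at level $\ell$, then $|S|\ge f^{\ell-1}/2$, because each key receives at most $f^{-(\ell-1)}$. Otherwise attention is uniform, and $|S|\ge t/2$. Hence $S$ serves at most $(2f+2)|S|$ queries, which matches (6) up to a constant. ∎

## F Examples

In each example, the prompt is a single sign $\sigma\in\{\pm1\}$.

**Example F.1 (The threshold).** Take one unrotated head with query $1$ and scale $\log t$, so that $\kappa=1$. The prompt has key $\gamma\ge0$ and value $\sigma$. All other keys and values are zero. Then

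$$
o_t=\frac{\sigma t^\gamma}{t^\gamma+t-1}.
$$

For $\gamma<1$, the prompt fades at exactly the rate in Corollary 3.4. For $\gamma=1$, it keeps attention tending to $1/2$ without being a persistent sink. Thus Theorem 3.2 needs an exceptional set even at logarithmic scale. For $\gamma>1+2\rho$, the prompt is a persistent sink and is $\rho$-robustly remembered.

**Example F.2 (Amplification).** Let the text consist of independent fair letters $a$ and $b$. A first-layer head with zero query computes $\sigma/t$. A second-layer head uses this number as its query and has scale $t$. Its key and value both equal $1$ on $a$, $-1$ on $b$, and $0$ on the prompt.

All attention weights are $O(1/t)$, yet $o_t\to\tanh\sigma$. For $\rho<1$, every $\rho$-run has $\liminf_t\sigma o_t\ge\tanh(1-\rho)>0$. Thus Theorem 4.2 fails without Assumption 4.1.

Adding a coordinate with query $1$ and key $0$ restores that assumption and leaves the error-free run unchanged. The scaled scores $\beta(t)z_{tj}$ remain bounded in every run, so there is still no persistent sink. Thus error-free memory cannot replace robust memory in the theorem.

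**Example F.3 (Relay).** Use the network of Appendix E, Step 4, with $L=2$. After the prompt, place $c_1$ at square positions and $c_2$ elsewhere. The prompt is $(1/8)$-robustly remembered. In layer 1, attention is uniform outside a set of queries of density zero. In layer 2, the attention to each fixed position tends to zero when that head is evaluated without errors. No run has a persistent sink, so Theorem 4.2 fails for arbitrary text.

## G Related Work

**Robustness and necessity of sinks.** Our error model, the worst-case attention weight and the comparison of separation with entropy come from Anonymous (2027). Ran-Milo (2026) proves the closest necessity theorem and asks which other tasks require sinks. His result holds at each fixed length and concerns a head that must output zero. Ours concerns memory, so neither implies the other. Barbero et al. (2025) and Súkeník et al. (2026) study sinks as a means of limiting mixing. Cao et al. (2026) stress that initial sinks cannot store later events, which is consistent with our results on the prompt.

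**Forgetting and long-context limits.** Hahn (2020) bounds the influence of one token at bounded scale, and the layerwise comparisons in Appendices C and E follow his method. Xiang (2026) measures prompt memory through hidden-state differences under a shared continuation, as we do, and bounds its decay when attention is diluted. Our main theorems assume no dilution. They show that permanent memory forces almost total attention on a fixed finite set. Blumer et al. (2026) also describe long histories through the empirical distribution of cached vectors.

**Length-dependent scaling.** Chiang & Cholak (2022) and Nakanishi (2025) use logarithmic scaling to keep individual tokens visible. Chen et al. (2025) identify logarithmic scaling as critical in a simplified attention model. The logarithmic threshold for a single softmax is therefore known. What we add is its consequence for the memory of a whole network of arbitrary fixed depth.
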